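# What Can Two Agents Guarantee by Exchanging Beliefs?

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents with different views of a problem can exchange proposed actions or probabilities. Shi et al. (2026) separate these interfaces on one family of tasks and leave a general characterization open. We give one for distribution-free guarantees on finite tasks with two agents and a binary label. Consider any regret bound that exact Bayesians can achieve under every prior in $K$ rounds, using messages that depend on their views only through their posteriors. We prove that the same bound, plus $2K\delta$, holds for every forecast whose calibration errors conditional on the two views sum to $\delta$. This requires no structural assumption on the task and holds for every loss in $[0,1]$. Consequently, post-hoc calibration of noisy, sycophantic reports approaches the same bound with polynomially many messages of logarithmic length, provided the mean report increases with the speaker's posterior at a fixed minimum rate. Under 0–1 loss, the best long-run guarantee of action exchange equals a minimum cut. When each instance also fixes its label, that of probability exchange equals half the least hinge loss of an additive score. For such labels, we extend the transfer to any number of agents and labels, for bounds that survive extra private signals. With three agents or three labels, calibration error exponentially small in $K$ becomes necessary.

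## 1 Introduction

Two agents who cannot hand over their observations can still talk about the answer. Shi et al. (2026) compare two ways of doing so: proposing actions and reporting probabilities. On their chained-parity task, probabilities recover all of the distributed information, while actions stall after one bit. They also show that a post-hoc calibrator can undo invertible distortions of the reports. They leave open when and why the gap between the two interfaces arises in general.

Their example raises a second issue, since its analysis uses one exact real number to encode the whole conversation. Bayesians can exploit arbitrarily small differences in belief, and learned agents cannot. Existing accuracy theorems for approximate agreement assume structure, such as substitutability (Frongillo et al., 2023), conditional independence (Kong and Schoenebeck, 2023), or weak learnability (Collina et al., 2026). They do not tell us whether exact Bayesians could guarantee more.

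> *Which guarantees can an exchange of beliefs provide, and do any of them require exact Bayesian reasoning?*

### 1.1 Our contributions

We study guarantees that hold under every prior. Some such requirement is needed to rank the interfaces, because under a single prior actions can strictly outperform probabilities (Appendix B). Our benchmark is the class of *belief protocols*, in which a message may be any randomized function of the transcript and the speaker's exact posterior. All tasks are finite and all losses lie in $[0,1]$.

1. *Calibration matches Bayesian reasoning.* For two agents and a binary label, every distribution-free bound achievable in $K$ rounds transfers to every approximately calibrated forecast (Theorem 3.1). The cost is $2K$ times the calibration error given the views, however many views there are. Hence post-hoc calibration of noisy, responsive reports is as good as any belief protocol, up to a small additive error and a polynomial increase in rounds (Theorem 3.2).

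2. *The gap has a formula.* In the same setting with 0–1 loss, the long-run guarantee of action exchange is a minimum cut (Theorem 4.1). When each instance fixes its label, the long-run guarantee of probability exchange is half the optimal additive hinge loss, and no belief protocol does better (Theorem 4.2). This case includes agnostic guarantees over all joint distributions of views and labels.

3. *The polynomial transfer has a sharp boundary.* Suppose each instance fixes its label. For two agents, any number of labels and 0–1 loss, we determine exactly how many rounds guarantee a correct answer, and the transfer survives with a factor of two (Theorem 5.1). For bounds that survive extra private signals, exponentially small calibration error removes that factor for any team. It is necessary already for three agents or three labels (Theorem 5.2).

The closest earlier result is Ostrovsky's (2012) characterization of the targets for which exact consensus implies full aggregation. We quantify partial aggregation, relate it to the number of rounds, and compare all belief protocols. Appendix A discusses related work.

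## 2 Preliminaries

**Tasks.** A task is a finite set $\Omega$ of instances. Each instance $\omega$ specifies Alice's view $x_A$, Bob's view $x_B$, and the distribution of a label $y$. We treat the two agents' views as distinct objects and write $\omega\sim u$ when $u$ is one of the views of $\omega$. For a binary label, let $p^\star_\omega=\Pr(y=1\mid\omega)$. A *prior* is a distribution on $\Omega$.

A task is *deterministic* if each instance fixes its label. Different instances may share both views. Thus any finite joint distribution of $(x_A,x_B,y)$ is a prior on a deterministic task whose instances are the triples.

There is a finite action set and a loss $\ell(a,y)\in[0,1]$. Under 0–1 loss, the actions are the labels. The regret of an action is
$$r(a,\omega)=\mathbb E[\ell(a,y)\mid\omega]-\min_{a'}\mathbb E[\ell(a',y)\mid\omega].$$
We write $a(v)$ for a fixed best response to the belief $v$.

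**Communication protocols.** Let $\sigma(k)$ be the speaker in round $k$. The agents alternate, starting with Alice.

**Definition 2.1 (Belief protocol).** In each round $k<K$ of a $K$-round belief protocol, the speaker computes its exact posterior on $y$ from its view and the transcript. It then draws a message from a distribution determined by that posterior and the transcript. In round $K$, the speaker chooses an action using its view and the transcript in any way. The protocol may depend on the task, loss and prior, and its finite message alphabets may be arbitrarily large.

In *probability exchange*, the message is the posterior $p_k$ itself. In *action exchange*, it is the best response to the posterior. Both end with a best response.

**Definition 2.2 (Distribution-free bound).** A function $z:\Omega\to\mathbb R$ is a *$K$-round bound* if, for every prior $\nu$, some $K$-round belief protocol has expected regret at most $\mathbb E_\nu z$. The best guarantee at a prior $\mu$ is
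$$\mathrm{Opt}_K(\mu)=\inf\{\mathbb E_\mu z: z\text{ is a }K\text{-round bound}\}.$$
We define $\mathrm{Prob}_K(\mu)$ and $\mathrm{Act}_K(\mu)$ by requiring the protocol to be probability exchange or action exchange, respectively.

A constant $z$ expresses approximate full aggregation. Taking $z$ to be a comparator's regret plus $\varepsilon$ expresses an agnostic guarantee. Point-mass priors show that every bound is nonnegative.

For full-support $\mu$, these quantities are concave envelopes of regret as a function of the prior. They therefore also measure the worst regret when both agents first see an arbitrary public signal about $\omega$. Our proofs do not use this interpretation.

**Calibration.** A *forecast* is a finitely valued random belief $p$ that is independent of $y$ given $\omega$. Its regret is $\mathbb E\,r(a(p),\omega)$.

**Definition 2.3 (Bias).** For a binary label,
$$\mathrm{bias}(p)=\sum_{i\in\{A,B\}}\mathbb E\,\big|\mathbb E[y-p\mid x_i,p]\big|.$$

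This is a multicalibration error in which each test uses only one agent's view.

An *additive score* is a function $\lambda(\omega)=\lambda_A(x_A)+\lambda_B(x_B)$. It has *size at most $L$* if $|\lambda_A|,|\lambda_B|\le L$.

## 3 When does calibration match Bayesian reasoning?

Throughout this section there are two agents and a binary label. The task and loss are otherwise arbitrary.

**Theorem 3.1 (Every Bayesian guarantee transfers).** *Let $z$ be a $K$-round bound.*

*(a) For every $v\in[0,1]$ there is an additive score $\lambda_v$ of size at most $2K$ such that*
$$r(a(v),\omega)\le z(\omega)+\lambda_v(\omega)(p^\star_\omega-v)\qquad\text{for all }\omega.\tag{1}$$

*(b) Under every prior, every forecast $p$ has regret at most $\mathbb Ez+2K\,\mathrm{bias}(p)$.*

*(c) Under every prior, $T$ rounds of probability exchange have regret at most $\mathbb Ez+K/\sqrt T$. In particular, $\mathrm{Prob}_T\le\mathrm{Opt}_K+K/\sqrt T$.*

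Parts (b) and (c) use only (1). So the existence of such scores characterizes the achievable bounds, up to a small additive error and a quadratic change in rounds.

*Proof sketch.* Small bias does not by itself slow Bayesians down, since a tiny change in a posterior can reveal an entire view. We decompose a nearly uninformative prior into priors on which the conversation is exactly uninformative for a long time.

Fix $v$ and form a directed multigraph $G_v$ on the views. An instance is an edge from $x_A$ to $x_B$ if $p^\star_\omega>v$, and from $x_B$ to $x_A$ if $p^\star_\omega<v$. Call a simple directed path or cycle a *zigzag*. Give its edges weights $1/|p^\star_\omega-v|$. Then every internal view has posterior exactly $v$, so information enters only at the two ends and moves one edge per round.

A prior defines a flow on $G_v$ whose total imbalance is the bias of the constant forecast $v$. Decomposing this flow into zigzags shows that $K$ rounds gain at most $2K$ times that bias. The minimax theorem then gives (1). Full details are in Appendix C.

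The linear dependence on $K$ in (b) is necessary. Take a path of $2K-1$ instances with alternating deterministic labels and 0–1 loss. By Theorem 5.1(a), $z=0$ is a $K$-round bound. Under the uniform prior, the forecast $1/2$ has bias $1/(2K-1)$ and regret at least $(K-1)/(2K-1)$.

**Post-hoc calibration of imperfect agents.** We now analyze the procedure in Algorithm 1 of Shi et al. (2026). Let $\hat p_0$ be constant. Round $k$ has two steps.

1. The speaker sees only its view and $\hat p_{k-1}$. Using fresh randomness, it produces a raw report $\tilde p_k\in[0,1]$ with conditional mean $F_k(q_k,\hat p_{k-1})$, where $q_k=\mathbb E[y\mid x_{\sigma(k)},\hat p_{k-1}]$.
2. A calibrator outputs a finitely valued message $\hat p_k=g_k(\tilde p_k,\hat p_{k-1})\in[0,1]$.

For $c\in(0,1]$, the reports are *$c$-responsive* if $F_k(q,p)-F_k(q',p)\ge c(q-q')$ whenever $q\ge q'$. This allows overconfidence, underconfidence, dependence on the previous message, and noise that prevents recovery of $q_k$. The calibrators are *$\gamma$-accurate* if, for every $k$,
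$$\mathbb E\,\big|\hat p_k-\mathbb E[y\mid\tilde p_k,\hat p_{k-1}]\big|\le\gamma.$$
This allows both rounding and estimation error.

**Theorem 3.2 (Post-hoc calibration matches every belief protocol).** *Under any prior, run $T$ rounds with $c$-responsive reports and $T^{-2}$-accurate calibrators. Simultaneously for every loss, every $K$, and every $K$-round bound $z$ for that loss, the regret of $\hat p_T$ is at most*
$$\mathbb Ez+\frac{18K}{\sqrt c\;T^{1/4}}.$$

Thus $O(K^4/(c^2\varepsilon^4))$ messages of $O(\log(K/(c\varepsilon)))$ bits suffice to come within $\varepsilon$ of the bound.

*Proof sketch.* In some two consecutive rounds, squared loss barely improves. Responsiveness implies that neither speaker had much to add. A randomly shifted rounding then gives one forecast with small bias for both views, and Theorem 3.1 applies.

**Chained parities under arbitrary priors.** In the task of Shi et al., the agents hold alternate bits $b_1,b_2,\ldots\in\{\pm1\}$, and
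$$p^\star=\tfrac12+\sum_j\alpha_j\,b_1\cdots b_j.$$
Take $\alpha_j=2^{-j-1}$. Each weight exceeds the sum of the later ones, so the $k$th exact posterior reveals $b_k$ under any prior. Hence $|p_K-p^\star|\le2^{-K}$, and $z=2^{1-K}$ is a $K$-round bound. Theorem 3.2 turns this exact decoding argument into regret $O(c^{-1/2}T^{-1/4}\log T)$ for noisy agents, for any chain length and any dependence among the bits.

## 4 How large is the gap between actions and probabilities?

We keep two agents and a binary label, and specialize to 0–1 loss. Given $\mu$, define the *solo regret* of a view $u$ by
$$b(u)=\min_a\sum_{\omega\sim u}\mu(\omega)\,r(a,\omega).$$

**Theorem 4.1 (Actions guarantee a minimum cut).** *For every $K\ge2|\Omega|$,*
$$\mathrm{Act}_K(\mu)=\mathrm{Cut}(\mu):=\min_S\Bigg[\sum_{u\in S}b(u)+\sum_{\omega\text{ with no view in }S}\mu(\omega)\,|2p^\star_\omega-1|\Bigg],$$
*where $S$ ranges over sets of views.*

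*Proof sketch.* Once actions stop changing, no view does worse than it would alone. A maximum flow allocates as much regret as these constraints allow. We realize that allocation by splitting $\mu$ into priors on which the agents agree immediately.

For a deterministic task, put $s_\omega=2y(\omega)-1$ and define
$$h_\lambda(\omega)=\tfrac12\big(1-s_\omega\lambda(\omega)\big)_+,\qquad H(\mu)=\inf_{\lambda\text{ additive}}\mathbb E_\mu h_\lambda.$$

**Theorem 4.2 (Probabilities guarantee half the hinge loss).** *Suppose the task is deterministic.*

*(a) Every $K$-round bound $z$ satisfies $z\ge h_\lambda$ pointwise for some additive score of size at most $K$.*

*(b) For every additive score $\lambda$ of size at most $L$ and every prior, $T$ rounds of probability exchange have error at most $\mathbb Eh_\lambda+L/T$. Consequently,*
$$\mathrm{Prob}_T\le\mathrm{Opt}_K+K/T,\qquad \lim_{K\to\infty}\mathrm{Opt}_K=\lim_{T\to\infty}\mathrm{Prob}_T=H.$$

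*(c) If the views are independent under $\mu$, then $\mathrm{Prob}_T(\mu)\le H(\mu)+3/\sqrt T$.*

*Proof sketch.* Part (a) is the zigzag argument at $v=1/2$. For (b), the error exceeds $\mathbb Eh_\lambda$ by at most the conditional covariance of the label and the score. This covariance is a product of two martingale increments, so its sum over all rounds is bounded. For (c), we show that a nearly balanced flow under a product measure consists mostly of cycles. See Appendix D.

For deterministic tasks, the long-run gap is therefore exactly
$$\mathrm{Cut}(\mu)-H(\mu)\ge0.$$
Actions guarantee only that each view does at least as well as it would alone. Probabilities also let the agents add their evidence. By part (a), no belief protocol has a distribution-free guarantee beyond these additive ones.

For example, the warm-up task of Shi et al. is the OR of two bits, with $\Pr(00)=1/4-\epsilon$. There $\mathrm{Cut}=1/4-\epsilon$, while the score $2x_A+2x_B-1$ shows that $H=0$.

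## 5 What changes with more labels or more agents?

In this section, tasks are deterministic and have $d$ labels, as in next-move prediction in a maze. Forecasts are probability vectors. Writing $e_y$ for the indicator vector of the label, let
$$\mathrm{bias}_1(p)=\sum_i\mathbb E\,\big\|\mathbb E[e_y-p\mid x_i,p]\big\|_1.$$

For two agents, an *alternating walk* is a sequence of instances whose labels alternate between two distinct values, and in which consecutive instances alternately share Alice's view and Bob's view. Repetitions are allowed. Its length is its number of instances.

**Theorem 5.1 (Two agents and many labels).** *Consider a deterministic two-agent task with 0–1 loss.*

*(a) Probability exchange has zero error after $K$ rounds under every prior if and only if there is no alternating walk of length $2K$ whose middle link is a view of $\sigma(K)$. If such a walk exists, then under some prior every $K$-round belief protocol has error at least $1/(2K)$.*

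*(b) Action exchange eventually has zero error under every prior if and only if there is no alternating walk of length three.*

*(c) If $z$ is a $K$-round bound, every forecast under every prior has error at most $2\,\mathbb Ez+(K+1)\,\mathrm{bias}_1(p)$.*

*Proof sketch.* Uncertainty between two labels can be traced backward through the transcript, which produces the walk. For (c), we apply the zigzag argument to each pair of labels.

So probabilities guarantee a correct answer and actions do not precisely when the longest alternating walk is finite and has length at least three.

Now let $n$ agents speak in cyclic order. A *refinement* of a task replaces instances by copies with the same labels and gives each agent a new view that determines its old one. A $K$-round bound is *robust* if it remains a $K$-round bound on every refinement.

**Theorem 5.2 (General teams).** *Consider deterministic tasks.*

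*(a) For any $n$, $d$ and loss, if $z$ is a robust $K$-round bound, then every forecast under every prior has regret at most*
$$\mathbb Ez+5d^{K/2+1}\sqrt{\mathrm{bias}_1(p)}.$$

*(b) Let $(n,d)$ be $(3,2)$ or $(2,3)$. For infinitely many $K$, there are a task with 0–1 loss, a robust $K$-round bound $z$, a prior, and a forecast with $\mathrm{bias}_1(p)\le2^{-K/9}$ whose error is at least $\mathbb Ez+0.16$.*

*Proof sketch.* The set of instances on which someone learns something can now grow by a factor of $d$ per round. This gives (a). Graphs of degree three and logarithmic diameter exhibit exponential growth, which gives (b). See Appendix E.

## References

- S. Aaronson. The complexity of agreement. *STOC*, 2005.
- M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, and S. Taherijam. Optimal rates for agentic networked information aggregation. arXiv:2609.05318, 2026.
- M. Bedaywi, S. Emmons, N. Haghtalab, and S. Russell. Computationally efficient collaborative communication via regularity-based coarsening. arXiv:2608.05327, 2026.
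- D. Bergemann and S. Morris. Bayes correlated equilibrium and the comparison of information structures in games. *Theoretical Economics*, 2016.
- Y.-Y. Chu and X. Shen. What must LLM agents communicate? From information loss to communication failures. arXiv:2611.33318, 2026.
- N. Collina, S. Goel, V. Gupta, and A. Roth. Tractable agreement protocols. *STOC*, 2025.
- N. Collina, I. Globus-Harris, S. Goel, V. Gupta, A. Roth, and M. Shi. Collaborative prediction: Tractable information aggregation via agreement. *SODA*, 2026.
- P. DeMarzo and C. Skiadas. Aggregation, determinacy, and informational efficiency for a class of economies with asymmetric information. *Journal of Economic Theory*, 1998.
- J. Feigenbaum, L. Fortnow, D. Pennock, and R. Sami. Computation in a distributed information market. *Theoretical Computer Science*, 2005.
- L. Ford and D. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.
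- R. Frongillo, E. Neyman, and B. Waggoner. Agreement implies accuracy for substitutable signals. *EC*, 2023.
- J. Geanakoplos and H. Polemarchakis. We can't disagree forever. *Journal of Economic Theory*, 1982.
- P. Gopalan, A. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. *ITCS*, 2022.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 2011.
- M. Kearns, A. Roth, and E. Ryu. Networked information aggregation via machine learning. *SODA*, 2026.
- Y. Kong and G. Schoenebeck. False consensus, information theory, and prediction markets. *ITCS*, 2023.
- M. Ostrovsky. Information aggregation in dynamic markets with strategic traders. *Econometrica*, 2012.
- F. Preparata and J. Vuillemin. The cube-connected cycles: A versatile network for parallel computation. *Communications of the ACM*, 1981.
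- M. Shi, M. Hussing, I. Globus-Harris, N. Collina, A. Roth, and S. Goel. Narrowing the collaboration gap, probably. arXiv:2610.19215, 2026.

## A Additional Related Work

**Separability.** Building on DeMarzo and Skiadas (1998), Ostrovsky (2012) characterizes the targets that admit no false consensus: for each $v$, some additive score has the sign of $p^\star-v$ wherever that sign is nonzero. Feigenbaum et al. (2005) obtain the corresponding threshold-function criterion for Boolean markets. Inequality (1) is a quantitative form of this certificate. What is new is that its size is controlled by the number of rounds of an arbitrary belief protocol, and that it captures nonzero regret. Chains that unravel from their ends go back to Geanakoplos and Polemarchakis (1982). We show that, for two agents and a binary label, they account for every approximate false consensus.

**Calibration and agreement.** Our martingale estimates follow Aaronson (2005). Collina et al. (2025) show that calibration can replace Bayesian rationality for reaching agreement. Collina et al. (2026) derive accuracy under weak learning and show that action exchange competes with each agent's own policies, which is the idea behind the upper bound in Theorem 4.1. Kearns et al. (2026) and Bateni et al. (2026) give rates against linear benchmarks. The limiting upper bound in Theorem 4.2 is an instance of omniprediction (Gopalan et al., 2022) from multicalibration (Hébert-Johnson et al., 2018). Our matching lower bounds hold task by task, and they apply to exact Bayesians.

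**Other benchmarks.** Bedaywi et al. (2026) design protocols that compete with arbitrary short protocols by describing the views directly. They also show that agreement on actions can be poor or slow. Chu and Shen (2026) measure the information lost by one round of local probability reports. Our concave envelopes and refinements are in the spirit of Kamenica and Gentzkow (2011) and Bergemann and Morris (2016).

## B Warm-Up Example for Section 2

Alice sees which of two equally likely worlds holds, and Bob sees a bit $b$.

- In world 0, Alice also sees a bit $a$. The bits are independent and uniform, and $p^\star$ is $1$ if $a=b$ and $0.2$ otherwise.
- In world 1, $y=b$ and $\Pr(b=1)=0.7$.

Use 0–1 loss. Alice's posterior is $0.6$ in world 0 and $0.7$ in world 1, so her first action is always 1. Bob's posterior is then $0.375$ if $b=0$ and exceeds $1/2$ if $b=1$. His action reveals $b$, and action exchange has zero regret in round three.

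Under probability exchange, Alice's first message reveals the world. In world 0, every later posterior is $0.6$. The regret stays at $\frac12\cdot\frac12\cdot0.6=0.15$.

## C Proofs for Section 3

**Lemma C.1 (Zigzags are slow).** *Let $Z$ be a zigzag in $G_v$, with edges numbered $1,\ldots,m$ in order. Take the prior proportional to $w_\omega=1/|p^\star_\omega-v|$ on $Z$. Put $I_k=\{k+1,\ldots,m-k\}$ for a path and $I_k=Z$ for a cycle. Let $Z^\circ$ be the union of the pairs of edges in $I_{K-1}$ that share a view of $\sigma(K)$. The action $\hat a$ of any $K$-round belief protocol satisfies*
$$\sum_{\omega\in Z}w_\omega\,\mathbb E[r(\hat a,\omega)\mid\omega]\ \ge\ \sum_{\omega\in Z^\circ}w_\omega\,r(a(v),\omega).$$
*Moreover, $Z^\circ$ omits at most $2K$ edges of a path and no edges of a cycle.*

*Proof.* An internal vertex meets exactly two edges of $Z$, one entering and one leaving. On these edges, $w_\omega(p^\star_\omega-v)$ takes the values $+1$ and $-1$. Their weighted label mean is therefore $v$.

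We claim that, for $k<K$, the first $k$ messages have the same law at every instance in $I_k$. This is trivial for $k=0$. Assume it for $k-1$ and take an edge in $I_k$. The speaker's view of this edge is shared with exactly one other edge, and both lie in $I_{k-1}$. Every earlier transcript is equally likely at these two edges, so the speaker's posterior is $v$. The conditional law of the next message is thus the same throughout $I_k$, which proves the claim.

On each pair in $Z^\circ$, the final speaker has the same view and the same transcript law. Its action therefore has the same law at both edges. The pair has label mean $v$, so $a(v)$ minimizes its weighted loss, and hence its weighted regret. Sum over the disjoint pairs and use $r\ge0$ elsewhere.

For a path, $I_{K-1}$ omits at most $2(K-1)$ edges, and only its two end edges can be unpaired. In a cycle every edge is paired. ∎

**Flow decomposition.** For weights $\varphi\ge0$ on the edges of $G_v$, let $s_\omega=\operatorname{sign}(p^\star_\omega-v)$. The total imbalance is
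$$D(\varphi)=\sum_u\Big|\sum_{\omega\sim u}s_\omega\varphi_\omega\Big|=\max_{\lambda\text{ of size}\le1}\ \sum_\omega\varphi_\omega s_\omega\lambda(\omega).\tag{2}$$
By the flow decomposition theorem (Ford and Fulkerson, 1962), $\varphi$ is a nonnegative combination of simple directed cycles and simple directed paths, where each path runs from a vertex with positive net outflow to one with negative net outflow. The coefficients of the paths therefore sum to $D(\varphi)/2$.

### C.1 Proof of Theorem 3.1

**(a)** The expected loss of each action is 1-Lipschitz in the label mean. Since $a(v)$ is optimal at $v$,
$$r(a(v),\omega)\le2|p^\star_\omega-v|.\tag{3}$$
Apply the bound $z$ to the prior of Lemma C.1. By (3), each omitted edge has weighted regret at most 2. Hence
$$\sum_{\omega\in Z}w_\omega\big(r(a(v),\omega)-z(\omega)\big)\le\begin{cases}4K&\text{if }Z\text{ is a path},\\0&\text{if }Z\text{ is a cycle}.\end{cases}\tag{4}$$

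Given any prior $\nu$, decompose the flow $\varphi_\omega=\nu(\omega)|p^\star_\omega-v|$ and sum (4) with the resulting coefficients. Instances with $p^\star_\omega=v$ have zero regret, and $z\ge0$. We obtain
$$\mathbb E_\nu[r(a(v),\omega)-z(\omega)]\le2K\,D(\varphi)=\max_{\lambda\text{ of size}\le2K}\mathbb E_\nu[\lambda(\omega)(p^\star_\omega-v)].$$
The priors and the scores form compact convex sets, and the expressions are affine in each. By the minimax theorem, one score $\lambda_v$ works for all $\nu$. Point-mass priors give (1).

**(b)** Substitute $v=p$ in (1) and take expectations. Since $p$ is independent of $y$ given $\omega$, we may replace $p^\star_\omega$ by $y$. Each of the two summands of $\lambda_p$ is a function of $(x_i,p)$ bounded by $2K$. The last term is therefore at most $2K\,\mathrm{bias}(p)$.

**(c)** Let $\mathcal F_t$ be generated by the first $t$ posteriors, continuing the exchange beyond round $T$ for the analysis. Then
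$$p_t=\mathbb E[y\mid x_{\sigma(t)},\mathcal F_t]=\mathbb E[y\mid\mathcal F_t].$$
Thus $(p_t)$ is a martingale and $\sum_t\mathbb E(p_{t+1}-p_t)^2\le1/4$.

The term of $\mathrm{bias}(p_t)$ for $\sigma(t)$ is zero. By the tower property, the other term is at most $\mathbb E|p_{t+1}-p_t|$. So some $t\le T$ has $\mathrm{bias}(p_t)\le1/(2\sqrt T)$. Apply (b), and note that $a(p_T)$ is optimal among $\mathcal F_T$-measurable actions, which include $a(p_t)$. ∎

### C.2 Proof of Theorem 3.2

The claim is trivial for $T<4$, so assume $T\ge4$. Put $\gamma=T^{-2}$ and $\theta=\sqrt{2/T}$, and define
$$m_k=\mathbb E[y\mid\tilde p_k,\hat p_{k-1}],\qquad \bar p_k=\mathbb E[y\mid\hat p_k],\qquad\Delta_k=\mathbb E(m_k-\bar p_{k-1})^2.$$
We have $\bar p_k=\mathbb E[m_k\mid\hat p_k]$ and $\bar p_{k-1}=\mathbb E[m_k\mid\hat p_{k-1}]$. Accuracy of the calibrator gives
$$\mathbb E|\bar p_k-\hat p_k|\le\gamma,\qquad\mathbb E|m_k-\bar p_k|\le2\gamma,\qquad\mathbb E(m_k-\bar p_k)^2\le\mathbb E(m_k-\hat p_k)^2\le\gamma.$$

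**Two quiet rounds.** By orthogonality, $\Delta_k\le\mathbb E\bar p_k^2-\mathbb E\bar p_{k-1}^2+\gamma$. Hence $\sum_{k\le T}\Delta_k\le1/4+T\gamma\le1/2$. Choose $k<T$ with $\Delta_k+\Delta_{k+1}\le1/(T-1)\le\theta^2$.

**Neither speaker has much to add.** Let $j\in\{k,k+1\}$ and condition on $\hat p_{j-1}$. Writing covariance in terms of two independent copies, responsiveness gives
$$c\operatorname{Var}(q_j)\le\operatorname{Cov}(q_j,F_j)=\operatorname{Cov}(y,\tilde p_j)=\operatorname{Cov}(m_j,\tilde p_j)\le\tfrac12\mathbb E|m_j-\bar p_{j-1}|.$$
The conditional mean of $q_j$ is $\bar p_{j-1}$. Averaging over $\hat p_{j-1}$ yields
$$\mathbb E|q_j-\bar p_{j-1}|\le\beta:=\sqrt{\theta/(2c)}.$$

**One forecast for both views.** We also have $\mathbb E|\bar p_k-\bar p_{k-1}|\le2\gamma+\theta\le2\theta$. Partition $[0,1]$ by a uniformly shifted grid of width $\rho=\sqrt{2\theta}$, and choose a representative in each cell. Let $p$ and $p'$ be the representatives of $\bar p_{k-1}$ and $\bar p_k$. Fix a shift for which $\Pr(p\ne p')\le2\theta/\rho$.

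The bias term of $p$ for $\sigma(k)$ is at most $\mathbb E|q_k-p|\le\beta+\rho$. Likewise, the term of $p'$ for $\sigma(k+1)$ is at most $\beta+\rho$. Each bias term equals $\max_{|h|\le1}\mathbb E[h(x_i,p)(y-p)]$, so replacing $p'$ by $p$ changes it by at most $2\Pr(p\ne p')$. Therefore
$$\mathrm{bias}(p)\le2\beta+2\rho+4\theta/\rho\le5\sqrt{2\theta/c}\le8.5\,c^{-1/2}T^{-1/4}.$$
By Theorem 3.1(b), the regret of $p$ is at most $\mathbb Ez+17Kc^{-1/2}T^{-1/4}$.

**Later rounds lose little.** Let $B(q)$ be the optimal expected loss at label mean $q$. It is concave and 1-Lipschitz. Since $p$ is a function of $\hat p_{k-1}$, the loss of $a(p)$ is at least $\mathbb EB(\bar p_{k-1})$. For every $j$, Jensen's inequality gives
$$\mathbb EB(\bar p_j)\le\mathbb EB(m_j)+2\gamma\le\mathbb EB(\bar p_{j-1})+2\gamma.$$
As in (3), the loss of $a(\hat p_T)$ is at most $\mathbb EB(\bar p_T)+2\gamma$. It thus exceeds the loss of $a(p)$ by at most $2(T+1)\gamma\le T^{-1/4}$, which completes the proof. ∎

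## D Proofs for Section 4

**Lemma D.1 (Action exchange settles).** *For two agents, any number of labels and any prior, the partition of instances by the action transcript is final before round $2|\Omega|$. From that round on, the announced action is constant on each cell and is optimal conditional on the cell and either agent's view.*

*Proof.* The partition can be strictly refined at most $|\Omega|-1$ times. Once it is unchanged for two consecutive rounds, it never changes again. This proves the first claim.

On a final cell, Alice always announces some $a$ and Bob some $a'$. Averaging over the speaker's views shows that each action is optimal on the cell, so their losses there are equal. At each of Bob's views, $a'$ is at least as good as $a$. Equality of the totals forces equality at every such view. The same argument applies to Alice. ∎

### D.1 Proof of Theorem 4.1

**Upper bound.** Fix $S$, and let the action $g_u$ attain $b(u)$. Under any prior, Lemma D.1 shows that the regret incurred on view $u$ is at most that of always playing $g_u$. Regret on any instance is at most $|2p^\star_\omega-1|$. Hence
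$$z(\omega)=\sum_{u\in S:\ \omega\sim u}r(g_u,\omega)+\mathbf 1\{\omega\text{ has no view in }S\}\,|2p^\star_\omega-1|$$
is a bound for action exchange. Its mean under $\mu$ is the expression in the theorem.

**Lower bound.** Build a network with a source joined to Alice's views and Bob's views joined to a sink, using capacities $b(u)$. Each instance is an edge from $x_A$ to $x_B$ of capacity $c_\omega=\mu(\omega)|2p^\star_\omega-1|$. The minimum cut is $\mathrm{Cut}(\mu)$. Let $\varphi$ be a maximum flow multiplied by $1-\eta$, where $0<\eta<1$.

Discard the instances with $c_\omega=0$ and split the remaining mass into measures $\mu_0$ and $\mu_1$. If $a$ is the suboptimal action at $\omega$, assign the fraction $\varphi_\omega/c_\omega$ of its mass to $\mu_a$ and the rest to $\mu_{1-a}$.

Let $c^+(u)$ be the sum of $c_\omega$ over $\omega\sim u$ with $p^\star_\omega>1/2$. Then $b(u)\le c^+(u)$. Under $\mu_1$, the advantage of action 1 at view $u$ is
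$$c^+(u)-\sum_{\omega\sim u}\varphi_\omega\ \ge\ \eta\,c^+(u).$$
If $c^+(u)=0$, then no flow passes through $u$, and $u$ has no mass under $\mu_1$. So every view that occurs under $\mu_1$ strictly prefers action 1, and the agents announce 1 forever. Symmetrically, they announce 0 forever under $\mu_0$.

The two unnormalized regrets sum to $\sum_\omega\varphi_\omega=(1-\eta)\mathrm{Cut}(\mu)$. Any bound $z$ for action exchange applies to both measures and is nonnegative. Thus $\mathbb E_\mu z\ge(1-\eta)\mathrm{Cut}(\mu)$. Let $\eta\to0$. ∎

### D.2 Proof of Theorem 4.2

**(a)** At $v=1/2$, the weights in Lemma C.1 are all equal, and any fixed action errs on at least one edge of each pair. So $\sum_{\omega\in Z}(1-2z(\omega))$ is at most $2K$ for a path and at most $0$ for a cycle. Flow decomposition gives
$$\sum_\omega\varphi_\omega(1-2z(\omega))\le K\,D(\varphi)\qquad\text{for all }\varphi\ge0.\tag{5}$$
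By (2) and the minimax theorem, some score of size at most $K$ satisfies $1-2z\le s\lambda$ pointwise. Since $z\ge0$, this gives $z\ge h_\lambda$.

**(b)** Use the notation of Appendix C.1, and let $M_t=\max(p_t,1-p_t)\ge1/2$. Since $|y-p_t|/M_t\in[0,1]$ and $s|y-p_t|=y-p_t$,
$$2h_\lambda\ge\frac{|y-p_t|-(y-p_t)\lambda}{M_t}.$$
Put $\Gamma_t=\mathbb E[(y-p_t)\lambda\mid\mathcal F_t]$. Conditional on $\mathcal F_t$, the mean of $|y-p_t|/M_t$ is $2\min(p_t,1-p_t)$. The error after round $t$ therefore satisfies
$$\mathbb E\min(p_t,1-p_t)\le\mathbb Eh_\lambda+\mathbb E|\Gamma_t|.\tag{6}$$

The summand $\lambda_{\sigma(t)}$ contributes zero to $\Gamma_t$. Define $m^i_t=\mathbb E[\lambda_i\mid\mathcal F_t]$ and let $j=\sigma(t+1)$. Conditioning first on $(x_j,\mathcal F_t)$ and then on $\mathcal F_{t+1}$ gives
$$\Gamma_t=\mathbb E[(p_{t+1}-p_t)\lambda_j\mid\mathcal F_t]=\mathbb E[(p_{t+1}-p_t)(m^j_{t+1}-m^j_t)\mid\mathcal F_t].$$
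The expected squared increments sum to at most $1/4$ for $p$, and to at most $L^2$ for each of $m^A$ and $m^B$. By Cauchy–Schwarz, $\sum_t\mathbb E|\Gamma_t|\le L/\sqrt2$. The error is nonincreasing in $t$, so averaging (6) over $t\le T$ proves the first claim.

Combining it with (a) gives $\mathrm{Prob}_T\le\mathrm{Opt}_K+K/T$. Part (a) also gives $H\le\mathrm{Opt}_T\le\mathrm{Prob}_T$, and the first claim gives $\limsup_T\mathrm{Prob}_T\le H$.

**(c)** Let $H_L$ be the minimum of $\mathbb E_\mu h_\lambda$ over scores of size at most $L$, and write $|\varphi|=\sum_\omega\varphi_\omega$. By the minimax theorem,
$$2H_L=\max_{0\le\varphi\le\mu}\big(|\varphi|-L\,D(\varphi)\big).\tag{7}$$
Subtract cycles from a maximizer until it is acyclic. This writes it as $\varphi^\circ+\varphi'$, with $D(\varphi^\circ)=0$, $D(\varphi')=D(\varphi)$ and $\varphi'$ acyclic. Applying (7) at every size shows that $|\varphi^\circ|\le2H$.

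Order all views so that the edges used by $\varphi'$ point forward. Lay the views along $[-1,1]$ as consecutive intervals whose lengths are their probabilities, and let $\pi(u)$ be the midpoint for $u$. Collecting terms at each vertex gives
$$\sum_\omega\varphi'_\omega\,|\pi(x_A)-\pi(x_B)|\le D(\varphi).$$

If $|\pi(x_A)-\pi(x_B)|\le1/L$, then the interval of $x_B$ lies within distance $2/L$ of $\pi(x_A)$, because its interior does not contain that point. By independence, this event has probability at most $4/L$. Hence $|\varphi'|\le4/L+L\,D(\varphi)$, and so $H_L\le H+2/L$. Apply (b) with $L=\sqrt T$. ∎

## E Proofs for Section 5

**Observation E.1 (Tracing uncertainty backward).** *Run probability exchange on a deterministic task with any number of agents, and fix a transcript of positive probability. Let $C_k$ be the set of positive-probability instances consistent with its first $k$ posteriors. Suppose $p_K(a)>0$. Then for $1\le k\le K$, every instance in $C_k$ shares its $\sigma(k)$-view with an instance in $C_{k-1}$ labelled $a$.*

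*Proof.* The vector $p_k$ is the label distribution on $C_k\supseteq C_K$, so $p_k(a)>0$. At every instance of $C_k$, it is also the label distribution conditional on $C_{k-1}$ and the speaker's view. ∎

### E.1 Proof of Theorem 5.1

**(a)** If probability exchange can err, then some $p_K$ gives positive probability to two labels $a\ne b$. Choose instances $\alpha_K,\beta_K\in C_{K-1}$ with these labels and a common $\sigma(K)$-view. For $k=K-1,\ldots,1$, Observation E.1 gives an instance $\alpha_k\in C_{k-1}$ that shares its $\sigma(k)$-view with $\alpha_{k+1}$ and has the other label. Choose $\beta_k$ in the same way. Then $\alpha_1,\ldots,\alpha_K,\beta_K,\ldots,\beta_1$ is the required walk.

Conversely, suppose such a walk exists. Restrict the task to its two labels, and name them 0 and 1 so that the walk is directed in $G_{1/2}$. If it repeats a vertex, it contains a directed cycle. Lemma C.1 then forces error at least $1/2$ under the uniform prior on that cycle. Otherwise it is a path whose middle pair lies in $Z^\circ$, and the lemma forces error at least $1/(2K)$.

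**(b)** By Lemma D.1, the final action $a$ has positive posterior probability at both views of the realized instance. If its label is not $a$, that instance is the middle of an alternating walk of length three.

Conversely, take such a walk with labels $a,b,a$. Give its instances masses $2/5,1/5,2/5$, adding the masses if the first and last coincide. Every view strictly prefers $a$, so the error remains $1/5$.

**(c)** For priors supported on two labels, the proof of (5) applies unchanged. Fix a forecast value $v$ and put $\nu(\omega)=\Pr(\omega,\,p=v)$. Let $\nu(u)$ be the mass at view $u$, let $\nu(u,a)$ be the part of it with label $a$, and define
$$\varepsilon(u,a)=|\nu(u,a)-v_a\nu(u)|.$$
Summing $\varepsilon(u,a)$ over $u$, $a$ and $v$ gives $\mathrm{bias}_1(p)$.

For each unordered pair $\{a,b\}$, put flow $v_b\nu(\omega)$ on the instances labelled $a$ and flow $v_a\nu(\omega)$ on those labelled $b$. The imbalance at $u$ is at most $v_b\varepsilon(u,a)+v_a\varepsilon(u,b)$. Across all pairs, an instance receives total flow $(1-v_{y(\omega)})\nu(\omega)\le\nu(\omega)$. Summing (5) over pairs and over $v$ gives
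$$\mathbb E[1-p(y)]\le2\,\mathbb Ez+K\,\mathrm{bias}_1(p).$$
Finally, $\langle p,\,p-e_{a(p)}\rangle\le0$, so
$$\Pr(y\ne a(p))-\mathbb E[1-p(y)]\le\mathbb E\langle e_y-p,\ p-e_{a(p)}\rangle\le\mathrm{bias}_1(p).\qquad∎$$

### E.2 Proof of Theorem 5.2

**(a)** Let $\delta=\mathrm{bias}_1(p)$ and fix $0<\rho\le1/(2d)$. For a forecast value $v$, define $\nu$ and $\varepsilon(u,a)$ as above, and let $\delta_v=\sum_{u,a}\varepsilon(u,a)$. Put $J=\{a:v_a\ge\rho\}$, so that $v(J)\ge1-d\rho\ge1/2$. Instances with labels outside $J$ have mass at most $d\rho|\nu|+\delta_v$.

*Construct a refinement.* For small $t>0$, replace each instance with label $a\in J$ by $\lfloor\nu(\omega)/(tv_a)\rfloor$ copies, each of mass $tv_a$. Rounding loses mass $O(t)$. At each view, form as many disjoint *bundles* as possible, each containing one copy of every label in $J$. Leftover copies are singletons. An agent's new view identifies its bundle or singleton.

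The number $N_a$ of copies with label $a$ at view $u$ satisfies $|tN_a-\nu(u)|\le\varepsilon(u,a)/\rho+O(t)$. There are $\sum_{a\in J}(N_a-\min_{b\in J}N_b)$ leftovers at $u$. So the set $B_0$ of copies left over for some agent satisfies
$$t|B_0|\le d\delta_v/\rho+O(t).$$

*Bound the spread of information.* Obtain $B_k$ from $B_{k-1}$ by adding every bundle of $\sigma(k)$ that meets $B_{k-1}$. Then $|B_K|\le d^K|B_0|$.

By induction, the first $k$ messages of any belief protocol have the same law at all copies outside $B_k$. Indeed, the speaker's bundle at such a copy avoids $B_{k-1}$, so its posterior is $v$ conditioned on $J$.

The complement of $B_K$ is a union of bundles of the final speaker, and there are at most $2|\nu|/t$ of them. Within each one, the final action has the same law at every copy. The action $a(v)$ is optimal for $v$, and the labels outside $J$ have $v$-mass at most $d\rho$. So no action improves on $a(v)$ by more than $td\rho$ on a bundle.

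*Apply the bound.* Use $z$ on this refinement, charge regret 1 to all discarded mass and to $B_K$, and let $t\to0$. This gives
$$\sum_\omega\nu(\omega)\big(r(a(v),\omega)-z(\omega)\big)\le3d\rho|\nu|+\delta_v+d^{K+1}\delta_v/\rho.$$
Summing over $v$ bounds the excess regret by $3d\rho+\delta+d^{K+1}\delta/\rho$. Taking $\rho=\sqrt{d^K\delta}$ proves the claim. If this value exceeds $1/(2d)$, the claim is trivial. If $\delta=0$, let $\rho\to0$.

**(b)** For even $m\ge4$, use the cube-connected cycles (Preparata and Vuillemin, 1981). The vertices are the $N=m2^m$ pairs $(w,i)\in\{0,1\}^m\times\mathbb Z_m$. An edge either flips the $i$th bit of $w$ or changes $i$ by one.

The graph is bipartite, by the parity of $i+\sum_jw_j$. Its edges form three perfect matchings: the bit flips and the two alternating classes of cycle edges. Its diameter is at most $3m$, since one trip around the cycle can correct every bit. Set $K=9m$.

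*Three agents and two labels.* The instances are all vertices but one. The label is the side of the bipartition, and agent $i$ sees the incident edge of matching $i$. Under the uniform prior, the uniform forecast has $\mathrm{bias}_1=3/(N-1)\le2^{-m}$. Its error is at least $(N/2-1)/(N-1)>0.49$.

Now run probability exchange on any refinement and prior, and suppose $p_K$ is not a point mass. Let $U_k$ be the set of vertices underlying $C_k$. These sets grow as $k$ decreases. By Observation E.1, $U_{k-3}$ contains every neighbor of $U_k$. Then $U_0$ contains the deleted vertex, a contradiction. So $z=0$ is a robust $K$-round bound.

*Two agents and three labels.* The instances are all edges but one. The label is the edge's matching, and the two views are its endpoints. Under the uniform prior, the uniform forecast has $\mathrm{bias}_1=(8/3)/(3N/2-1)\le2^{-m}$. Its error is at least $(N-1)/(3N/2-1)>0.66$.

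Suppose that, on some refinement and prior, $p_K$ gives positive probability to all three labels. Let $U_k$ be the set of edges underlying $C_k$. By Observation E.1, $U_{k-2}$ contains every edge adjacent to $U_k$. Since $K\ge2(3m+1)$, the set $U_0$ contains the deleted edge, a contradiction. Thus $p_K$ is always supported on at most two labels, and $z=1/2$ is a robust $K$-round bound. ∎

## F Limitations

We characterize distribution-free guarantees. The outcome of a conversation under one fixed prior can be better than its guarantee, and we do not characterize that outcome. Protocols that describe the views directly can also do better than belief protocols.

Our results are information-theoretic. Theorem 3.1 shows that one calibration test per agent suffices, but that test need not lie in an efficiently learnable class. Theorem 3.2 assumes that reports track the speaker's one-step posterior on average, and we do not claim that its exponents are optimal. Beyond two agents and two labels, we treat only tasks in which each instance fixes its label.
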